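\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathcal Z}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Optimal Rates for Variational Inequalities with Markovian Stochasticity:
Monotone Lipschitz Samples and a Strongly Monotone Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study variational inequalities whose operator is sampled along a stationary,
uniformly ergodic Markov chain with known mixing time $\tau$. Only the mean
operator is $\mu$-strongly monotone, and the variance is bounded, by
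$\sigma_*^2$, only at the solution. Suppose that the sampled operators are
monotone and $L$-Lipschitz on the whole space, with symmetric parts at most
$\ell\le L$. We prove that an Extragradient method with one auxiliary sequence
reaches mean squared error $\epsilon\le R^2/16$ from initial distance $R$ after
\[
\mathcal O\Big(\frac{L+\tau\ell}{\mu}\log\frac{R^2}{\epsilon}
+\frac{\tau\sigma_*^2}{\mu^2\epsilon}\Big)
\]
samples, with two oracle calls per sample. For $\ell\ge2\mu$ and unrestricted
dimension, this is optimal up to an absolute constant among all randomized methods
with the same oracle. Earlier bounds for such problems contain $\tau L^2/\mu^2$.
To our knowledge, the linear dependence on $L/\mu$ is new even for independent
samples, where the method is plain same-sample Extragradient. If the symmetric
parts may be as negative as $-\rho$, with $\rho\le\ell$, the additional cost is
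$\tau\ell\rho/\mu^2$ samples, up to logarithmic factors. The main tool is a
four-point inequality for monotone operators that takes the place of cocoercivity.
\end{abstract}

\section{Introduction}
In most learning problems a single sample carries little curvature. It involves a
few coordinates or has low rank, and the problem becomes well conditioned only
after averaging. Stochastic gradient descent handles this well. If the sampled
functions are independent, convex and $L$-smooth, and only their mean is
$\mu$-strongly convex, its complexity is linear in $L/\mu$ and depends on the noise
only at the optimum \cite{NSW}. The proof uses cocoercivity of gradients.

Variational inequalities (VIs) cover saddle-point problems, games and policy
evaluation. Their operators rotate as well as contract, and they need not be
cocoercive. The existing theory therefore offers a choice. One can ask the
individual samples to be strongly monotone, or one can pay $L^2/\mu^2$. When the
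data come from a Markov chain, as in reinforcement learning and random-walk
optimization, the second price is also multiplied by the mixing time.

Solodkin, Ermoshin, Gavrilenko and Beznosikov \cite{source} take the first route.
For Extragradient with Markovian noise bounded at the optimum, they give the rate
\begin{equation}\label{eq:source}
\widetilde{\mathcal O}\Big(\frac L\mu\log\frac1\epsilon
+\frac{\tau^2\sigma_*^2}{\mu^2\epsilon}\Big),
\end{equation}
whose first term is linear in $L/\mu$ and free of $\tau$. As they point out, this
requires every realization of the operator to be $\mu$-strongly monotone. The aim
of this paper is to find the complexity without that requirement. For monotone
samples the dependence on $L/\mu$ stays linear. The mixing time does enter the
first term, but it multiplies only the symmetric part of the samples and leaves
their rotational part alone.

\subsection{Related Work}
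Extragradient is due to Korpelevich \cite{Kor}, and its stochastic version with
uniformly bounded variance was analyzed in \cite{JNT}. Mishchenko et al.\
\cite{Mish} use the same sample in both half-steps and bound the variance only at
the optimum. Their linear convergence comes from a strongly convex regularizer
shared by all samples. Gorbunov et al.\ \cite{Gor} replace $\mu$ by an average of
the quasi-strong monotonicity constants of the individual samples; see also
\cite{Yoon}. This average can be zero while the mean operator is well conditioned,
for instance when each sample ignores one coordinate. Analyses that use the
constant of the mean operator allow noise of size
$\sigma^2+\Delta^2\|z-z^*\|^2$ and pay $\Delta^2/\mu^2$ \cite{Gor,Chou}. For
monotone Lipschitz samples, $\Delta$ can be of order $L$. Rates linear in $L/\mu$
are known under a strong growth condition, which bounds the noise in terms of
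$\|F(z)\|$ \cite{Nov}.

For Markovian noise, Beznosikov et al.\ \cite{Bez} obtain
\begin{equation}\label{eq:bez}
\widetilde{\mathcal O}\Big(\tau\Big(\frac{L+\Delta}{\mu}
+\frac{\Delta^2}{\mu^2}\Big)\log\frac1\epsilon
+\frac{\tau\sigma^2}{\mu^2\epsilon}\Big)
\end{equation}
by randomized batching. The bounds of \cite{KLL,Nakul} are also quadratic in the
size of the state-dependent noise. These three works do not assume monotone
samples. VIs without strong monotonicity are treated in \cite{SVB}. For
minimization, Even \cite{Even} removes $\tau$ from the first term when every sample
is strongly convex. Nagaraj et al.\ \cite{Nag} show that a product of the mixing
time and the condition number is unavoidable for least squares.

\subsection{Our Contributions}
All results concern a stationary, uniformly ergodic chain, samples that are
$L$-Lipschitz on $\R^d$, a $\mu$-strongly monotone mean, and variance at most
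$\sigma_*^2$ at the optimum.

\smallskip\noindent$\bullet$ \textbf{Rates with a Strongly Monotone Mean}\\
For samples that are monotone on $\R^d$ with symmetric parts at most $\ell$, we
replace the factor $\tau L^2/\mu^2$ by $(L+\tau\ell)/\mu$ (Theorem~\ref{th:main}
and Corollary~\ref{cor}). The stochastic term is linear in $\tau$, and there are no
hidden logarithms. With enough oracle calls per sample, the number of samples does
not depend on $L$ at all.

\smallskip\noindent$\bullet$ \textbf{Matching Lower Bounds}\\
For $\ell\ge2\mu$, small $\epsilon$ and unrestricted dimension, these rates are
optimal in mean squared error up to an absolute constant. This holds for randomized
methods and for every even number of calls per sample (Theorem~\ref{th:lower}).

\smallskip\noindent$\bullet$ \textbf{The Price of Non-Monotone Samples}\\
If the symmetric parts lie in $[-\rho,\ell]$ with $\rho\le\ell$, an additional
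$\widetilde{\mathcal O}(\tau\ell\rho/\mu^2)$ samples suffice. In the same regime as
above, $\Omega(\tau\ell\rho/\mu^2)$ samples are necessary, even if $\sigma_*=0$ and
each sampled operator is revealed in full.

\subsection{Notation}
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and
norm, $\Pi$ for the projection onto the feasible set, and $x_+=\max\{x,0\}$. For a
random vector, $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The total variation distance is
$\|\nu-\nu'\|_{\mathrm{TV}}=\sup_A|\nu(A)-\nu'(A)|$. The symbols $\mathcal O$,
$\Omega$, $\Theta$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides
logarithms.

\section{Technical preliminaries}
Let $\Z\subseteq\R^d$ be nonempty, closed and convex. We consider the problem
\begin{equation}\label{eq:vi}
\text{find } z^*\in\Z \text{ such that } \ip{F(z^*)}{z-z^*}\ge0
\text{ for all } z\in\Z,
\end{equation}
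where $F(z)=\E_{\xi\sim\pi}F(z,\xi)$. Here $\pi$ is a probability measure on a
Polish space $\mathsf M$, and $F(\cdot,\cdot)$ is measurable. The setting of
\cite{source} is $\Z=\R^d$. The first two assumptions concern single samples.

\begin{assumption}[$L$-Lipschitzness]\label{as:lip}
For all $\xi\in\mathsf M$ and $z,z'\in\R^d$,
\[\|F(z,\xi)-F(z',\xi)\|\le L\|z-z'\|.\]
\end{assumption}

\begin{assumption}[bounds on the symmetric part]\label{as:sym}
There are $0\le\rho\le\ell\le L$ such that for all $\xi\in\mathsf M$ and
$z,z'\in\R^d$,
\[-\rho\|z-z'\|^2\le\ip{F(z,\xi)-F(z',\xi)}{z-z'}\le\ell\|z-z'\|^2.\]
\end{assumption}

For differentiable samples, this says that the symmetrized Jacobian has its
eigenvalues in $[-\rho,\ell]$. Monotone samples correspond to $\rho=0$.
Assumption~\ref{as:lip} always allows $\ell=L$, but $\ell$ can be much smaller. For
example, let $F(\cdot,\xi)=(\nabla_xf,-\nabla_yf)$ for a convex-concave function
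$f(x,y,\xi)$. Then $\ell$ only has to bound the smoothness of $f$ in $x$ and in $y$
separately. The coupling between the players contributes to $L$ alone.

\begin{assumption}[$\mu$-strong monotonicity of the mean]\label{as:mon}
There is $\mu>0$ such that $\ip{F(z)-F(z')}{z-z'}\ge\mu\|z-z'\|^2$ for all
$z,z'\in\R^d$.
\end{assumption}

In particular $\mu\le\ell$, and \eqref{eq:vi} has a unique solution.

\begin{assumption}[variance at the optimum]\label{as:var}
$\E_{\xi\sim\pi}\|F(z^*,\xi)-F(z^*)\|^2\le\sigma_*^2$.
\end{assumption}

\begin{assumption}[uniform geometric ergodicity]\label{as:mix}
The sequence $\{\xi^t\}_{t\ge0}$ is a stationary Markov chain with kernel
$\mathcal Q$ and invariant law $\pi$. There is an integer $\tau\ge1$ such that
$\|\mathcal Q^k(m,\cdot)-\pi\|_{\mathrm{TV}}\le4^{-\lfloor k/\tau\rfloor}$ for all
$m\in\mathsf M$ and $k\ge1$.
\end{assumption}

The ergodicity assumption of \cite{source} implies this one with
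$\tau=\lceil2\tau_{\mathrm{mix}}\rceil$. Independent samples have $\tau=1$. Our
upper bounds use only the following consequence: for all $0\le s<t$,
\begin{equation}\label{eq:mix}
\xi^s\sim\pi,\qquad
\big\|\mathbb P(\xi^t\in\cdot\mid\xi^0,\dots,\xi^s)-\pi\big\|_{\mathrm{TV}}
\le4^{-\lfloor(t-s)/\tau\rfloor}\quad\text{almost surely}.
\end{equation}
Finally, put $\lambda=1+\rho/\mu$ and
\begin{equation}\label{eq:cL}
\cL=\begin{cases}
\ell,&\rho=0,\\
\min\{34\,\ell\lambda\log_2^2(4\lambda),\ 3L^2/\mu\},&\rho>0.
\end{cases}
\end{equation}
In both cases $\cL\ge\mu$.

\section{Main results}
Algorithm~\ref{alg} is same-sample Extragradient with a weak pull toward a moving
average $a^t$ of its own iterates. Similar averaging steps appear in
\cite{EASGD,Look} and, for VIs, in \cite{AM}. For $\tau=1$ we have $a^t=x^t=z^t$,
and the method is that of \cite{Mish,source}.

\begin{algorithm}[h]
\caption{\texttt{Extragradient with a moving average}}\label{alg}
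\begin{algorithmic}[1]
\State {\bfseries Parameters:} step sizes $\gamma_t>0$, mixing time $\tau$, number
of iterations $T$
\State {\bfseries Initialization:} $a^0=z^0\in\Z$, $\theta=1/\tau$
\For{$t=0$ {\bfseries to} $T-1$}
\State $x^t=(1-\theta)z^t+\theta a^t$
\State $z^{t+\frac12}=\Pi\big(x^t-\gamma_tF(x^t,\xi^t)\big)$
\State $z^{t+1}=\Pi\big(x^t-\gamma_tF(z^{t+\frac12},\xi^t)\big)$
\State $a^{t+1}=(1-\theta)a^t+\theta z^{t+1}$
\EndFor
\State {\bfseries Output:} $a^T$
\end{algorithmic}
\end{algorithm}

The starting point and the step sizes are deterministic. By
Assumptions~\ref{as:lip} and~\ref{as:var}, all iterates are square integrable. The
convergence proof rests on four lemmas. The first is a descent lemma. The second
and third extract the strong monotonicity of the mean, and the fourth deals with
the Markov chain. Set
\begin{align*}
\Phi_t&=\|a^t-z^*\|^2+(1-\theta)\|z^t-z^*\|^2,\\
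r_t&=\|a^t-x^t\|+\|x^t-z^{t+\frac12}\|+\|z^{t+\frac12}-z^{t+1}\|.
\end{align*}

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{as:lip} hold and let $\gamma_t\le1/(2L)$. Then
\begin{align}
\Phi_{t+1}&\le\Phi_t-\frac{r_t^2}{5\tau}
-2\gamma_t\ip{F(z^{t+\frac12},\xi^t)}{z^{t+\frac12}-z^*},\label{eq:d1}\\
\Phi_{t+1}&\le3\|a^t-z^*\|^2+2r_t^2.\label{eq:d2}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $t$, and write $w=z^{t+\frac12}$ and $z^+=z^{t+1}$. The optimality
conditions of the two projections give
\begin{align*}
2\gamma\ip{F(w,\xi)}{z^+-z^*}&\le\|x-z^*\|^2-\|z^+-z^*\|^2-\|z^+-x\|^2,\\
2\gamma\ip{F(x,\xi)}{w-z^+}&\le\|x-z^+\|^2-\|w-z^+\|^2-\|w-x\|^2.
\end{align*}
Add them and use
$2\gamma\ip{F(w,\xi)-F(x,\xi)}{w-z^+}\le\frac12\|w-x\|^2+\frac12\|w-z^+\|^2$:
\begin{equation}\label{eq:eg}
\|z^+-z^*\|^2\le\|x-z^*\|^2-\tfrac12\|x-w\|^2-\tfrac12\|w-z^+\|^2
-2\gamma\ip{F(w,\xi)}{w-z^*}.
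\end{equation}
By line 4 and $\|a-x\|^2\le(1-\theta)\|a-z\|^2$,
\[
\|x-z^*\|^2\le(1-\theta)\|z-z^*\|^2+\theta\|a-z^*\|^2-\theta\|a-x\|^2.
\]
By line 7 and convexity,
\begin{equation}\label{eq:conv}
\Phi_{t+1}\le(1-\theta)\|a-z^*\|^2+\|z^+-z^*\|^2.
\end{equation}
These three inequalities give \eqref{eq:d1}, because by Cauchy--Schwarz
\[
r_t^2\le(\tau+4)\big(\theta\|a-x\|^2+\tfrac12\|x-w\|^2+\tfrac12\|w-z^+\|^2\big)
\]
and $\tau+4\le5\tau$. Inequality \eqref{eq:d2} follows from \eqref{eq:conv} and
$\|z^+-a\|\le r_t$.
\end{proof}

The difficulty lies in the last term of \eqref{eq:d1}. The point $z^{t+\frac12}$
depends on $\xi^t$, even for independent samples, so Assumption~\ref{as:mon} does
not apply to it. Moving to a nearby independent point by Lipschitzness leads to the
factor $L^2/\mu^2$. The next lemma makes this move using the symmetric part alone,
in the spirit of Korn's inequality. Its proof is a form of the self-stress identity
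for a planar quadrilateral, familiar from the theory of expansive motions
\cite{RSS}.

\begin{lemma}[four-point inequality]\label{lem:four}
Let $G:\R^d\to\R^d$ satisfy $0\le\ip{G(x)-G(y)}{x-y}\le B\|x-y\|^2$ for all $x,y$,
and put $\phi(x)=\ip{G(x)-G(0)}{x}$. Then for all $x,h\in\R^d$ and
$\alpha\in(0,1)$,
\[
\phi(x)\ge\frac{\phi(\alpha(x+h))+\phi(\alpha(x-h))}{2\alpha}
-\frac{\alpha B}{1-\alpha}\|h\|^2.
\]
In particular, for all $w,v\in\R^d$,
\begin{equation}\label{eq:par}
\phi(w)\ge\phi(v/2)-B\|w-v\|^2.
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $G(0)=0$. Let $u_\pm=\alpha(x\pm h)$. Then
\[
x-u_\pm=(1-\alpha)x\mp\alpha h=\frac{1-\alpha}{\alpha}u_\pm\mp h.
\]
By monotonicity, $\ip{G(x)}{x-u_\pm}\ge\ip{G(u_\pm)}{x-u_\pm}$. Add these two
inequalities, using the first expression for $x-u_\pm$ on the left and the second
on the right:
\[
2(1-\alpha)\phi(x)\ge\frac{1-\alpha}{\alpha}\big(\phi(u_+)+\phi(u_-)\big)
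-\ip{G(u_+)-G(u_-)}{h}.
\]
Since $u_+-u_-=2\alpha h$, the last inner product is at most $2\alpha B\|h\|^2$.
Dividing by $2(1-\alpha)$ proves the first claim. For \eqref{eq:par}, take
$\alpha=1/2$, $x=w$, $h=w-v$, and use $\phi(u_+)\ge0$.
\end{proof}

Inequality \eqref{eq:par} loses a constant fraction of the curvature, which is
harmless for monotone samples. When $\rho$ is large we can afford to lose only a
fraction of order $\mu/\rho$. We achieve this by applying Lemma~\ref{lem:four} on
dyadic scales.

\begin{lemma}\label{lem:transfer}
Let Assumptions~\ref{as:lip}--\ref{as:var} hold. Let $\xi\sim\pi$, and let $w\in\Z$
and $v\in\R^d$ be square integrable random vectors. Suppose that $v$ is independent
of $\xi$; the vector $w$ may depend on both. Then
\[
\E\ip{F(w,\xi)}{w-z^*}\ge\frac\mu4\E\|v-z^*\|^2
-\cL\|w-v\|_{L^2}^2-\sigma_*\|w-v\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Translate so that $z^*=0$. Put $e=w-v$, $g=F(0,\xi)-F(0)$ and
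$q(x)=\ip{F(x,\xi)-F(0,\xi)}{x}$. Then
\[
\ip{F(w,\xi)}{w}=q(w)+\ip{F(0)}{w}+\ip gv+\ip ge.
\]
The second term is nonnegative by \eqref{eq:vi}. The third has mean zero, and the
fourth has mean at least $-\sigma_*\|e\|_{L^2}$. It remains to show that
\begin{equation}\label{eq:goal}
\E q(w)\ge\frac\mu4\E\|v\|^2-\cL\,\E\|e\|^2.
\end{equation}
By independence and Assumption~\ref{as:mon}, $\E q(sv)\ge\mu s^2\E\|v\|^2$ for every
fixed $s$. If $\rho=0$, then \eqref{eq:goal} follows from \eqref{eq:par} with
$G=F(\cdot,\xi)$ and $B=\ell$.

Now let $\rho>0$. By Lipschitzness,
\[
|q(w)-q(v)|\le2L\|e\|\|v\|+L\|e\|^2
\le\frac{3\mu}4\|v\|^2+\frac{3L^2}{\mu}\|e\|^2,
\]
so \eqref{eq:goal} holds with $3L^2/\mu$ in place of $\cL$.

For the other value in \eqref{eq:cL}, take $G(x)=F(x,\xi)+\rho x$. Then $B=2\ell$
is admissible in Lemma~\ref{lem:four}, and $\phi(x)=q(x)+\rho\|x\|^2$. Let $K$ be
the least positive integer with $2^K\ge2\lambda(K+1)$. Define
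\[
\alpha_k=1-2^{k-K}\quad(0\le k<K),\qquad
s_k=\prod_{j<k}\alpha_j,\qquad x_k=s_k(v+2^ke)\quad(0\le k\le K).
\]
Then $x_0=w$, $0<s_k\le1$ and $s_k\ge1-2^{k-K}$. Apply Lemma~\ref{lem:four} with
$x=x_k$, $h=s_k2^ke$ and $\alpha=\alpha_k$, and divide by $2^ks_k$:
\[
\frac{\phi(x_k)}{2^ks_k}\ge\frac{\phi(x_{k+1})}{2^{k+1}s_{k+1}}
+\frac{\phi(s_{k+1}v)}{2^{k+1}s_{k+1}}-2\ell\,2^Ks_{k+1}\|e\|^2.
\]
Sum over $0\le k<K$, discard $\phi(x_K)\ge0$, and take expectations:
\[
\E\phi(w)\ge(\mu+\rho)\sum_{k=1}^K2^{-k}s_k\;\E\|v\|^2-2\ell K2^K\E\|e\|^2.
\]
The sum is at least $1-(K+1)2^{-K}\ge1-1/(2\lambda)$. Hence the coefficient of
$\E\|v\|^2$ is at least $\rho+\mu/2$. Subtracting
$\rho\|w\|^2\le(\rho+\mu/4)\|v\|^2+(\rho+4\rho^2/\mu)\|e\|^2$ gives
\[
\E q(w)\ge\frac\mu4\E\|v\|^2-\big(2\ell K2^K+4\ell\lambda\big)\E\|e\|^2.
\]
Minimality of $K$ gives $2^K\le4\lambda K$. Since $k+1\le2^{(k+1)/2}$ for $k\ge3$,
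every integer $k\ge3+2\log_2\lambda$ satisfies $2^k\ge2\lambda(k+1)$. Thus
$K\le2\log_2(4\lambda)$, and
$2\ell K2^K+4\ell\lambda\le34\,\ell\lambda\log_2^2(4\lambda)$.
\end{proof}

To use Lemma~\ref{lem:transfer} we need a point $v$ that is close to $a^t$ and
independent of $\xi^t$. Stepping back in time, as in \cite{source}, gives only
approximate independence and costs a logarithm. We obtain exact independence from
Goldstein's maximal coupling \cite{Gold}, whose construction we include. Square
roots of mixing coefficients enter in a similar way in \cite{Samson}.

\begin{lemma}\label{lem:couple}
Let \eqref{eq:mix} hold and fix $t\ge0$. On an extension of the probability space
there is a random vector $v^t$, independent of $\xi^t$ and distributed as $a^t$,
such that
\[
\|a^t-v^t\|_{L^2}\le2\sum_{s=0}^{t-1}2^{-\lfloor(t-s)/\tau\rfloor}
\|a^{s+1}-a^s\|_{L^2}.
\]
\end{lemma}

\begin{proof}
Let $X=(\xi^0,\dots,\xi^{t-1})$. Let $\nu$ be the law of $(\xi^t,X)$, and let
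$\nu'=\pi\otimes\mathrm{Law}(X)$. For $-1\le s<t$, denote by $\nu_s,\nu'_s$ their
marginals on the coordinates $(\xi^t,\xi^0,\dots,\xi^s)$. Thus
$\nu_{-1}=\nu'_{-1}=\pi$.

We couple $\nu$ and $\nu'$ in stages $s=t-1,t-2,\dots,-1$. At stage $s$, consider
the parts of $\nu$ and $\nu'$ that are not yet coupled. Their marginals on
$(\xi^t,\xi^0,\dots,\xi^s)$ differ by $\nu_s-\nu'_s$, because the mass coupled
earlier agrees on these coordinates. Couple the common part of the two marginals
identically, and complete each path by the conditional law of the corresponding
uncoupled part. What remains has marginals $(\nu_s-\nu'_s)_+$ and
$(\nu'_s-\nu_s)_+$. After stage $-1$ nothing remains. We obtain $(\xi^t,X,X')$ with
$(\xi^t,X)\sim\nu$ and $(\xi^t,X')\sim\nu'$.

Let $E_s$ be the event that $X$ and $X'$ differ in one of the positions
$0,\dots,s$. It can occur only on the mass that remains after stage $s$. By
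\eqref{eq:mix}, the marginals of $(\nu_s-\nu'_s)_+$ and $(\nu'_s-\nu_s)_+$ on
$(\xi^0,\dots,\xi^s)$ are at most $4^{-\lfloor(t-s)/\tau\rfloor}$ times the law of
$(\xi^0,\dots,\xi^s)$. The increment $a^{s+1}-a^s=\delta_s(X)$ depends only on these
positions. Therefore
\[
\max\big\{\|\delta_s(X)\mathbf 1_{E_s}\|_{L^2},\
\|\delta_s(X')\mathbf 1_{E_s}\|_{L^2}\big\}
\le2^{-\lfloor(t-s)/\tau\rfloor}\|a^{s+1}-a^s\|_{L^2}.
\]
Put $v^t=a^0+\sum_{s<t}\delta_s(X')$. Then
$a^t-v^t=\sum_{s<t}(\delta_s(X)-\delta_s(X'))\mathbf 1_{E_s}$, and the triangle
inequality completes the proof.
\end{proof}

We can now prove convergence. The average $a^t$ moves by at most $r_t/\tau$ per
step, so the cost of Lemmas~\ref{lem:transfer} and~\ref{lem:couple} is absorbed by
the negative term in \eqref{eq:d1}.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{th:main}
Let Assumptions~\ref{as:lip}--\ref{as:var} hold, together with
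Assumption~\ref{as:mix} or only \eqref{eq:mix}. Let
\[
0<\gamma_t\le\bar\gamma:=\min\Big\{\frac1{2L},\frac1{600\,\tau\cL}\Big\},\qquad
P_t=\prod_{s<t}\Big(1+\frac{\gamma_s\mu}6\Big).
\]
Then, for all $T\ge1$,
\begin{equation}\label{eq:main}
\E\|a^T-z^*\|^2\le\frac{2\|z^0-z^*\|^2}{P_T}
+300\,\tau\sigma_*^2\sum_{t=0}^{T-1}\gamma_t^2\frac{P_t}{P_T}.
\end{equation}
For a constant step size $\gamma$, the right-hand side is at most
\[
2\Big(1+\frac{\gamma\mu}6\Big)^{-T}\|z^0-z^*\|^2
+\frac{1800\,\gamma\tau\sigma_*^2}{\mu}.
\]
\end{theorem}

\begin{proof}
Take $v^t$ from Lemma~\ref{lem:couple}, and put $D_t=\|r_t\|_{L^2}$ and
$e_t=\|z^{t+\frac12}-v^t\|_{L^2}$. We have $\|z^{t+\frac12}-a^t\|\le r_t$ and
$\|a^{s+1}-a^s\|=\theta\|z^{s+1}-a^s\|\le r_s/\tau$. Hence
\[
e_t\le\sum_{k=0}^tc_kD_{t-k},\qquad
c_0=1,\quad c_k=\frac2\tau2^{-\lfloor k/\tau\rfloor}\ \ (k\ge1).
\]
Since $\sum_kc_k\le5$, Cauchy--Schwarz gives $e_t^2\le5\sum_kc_kD_{t-k}^2$. Since
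$\mu\le\cL$, we have $P_{s+k}\le P_s\exp(k/(3600\tau))$. Moreover,
\[
\sum_{k\ge0}c_k\exp\Big(\frac k{3600\tau}\Big)
\le1+2\sum_{j\ge0}2^{-j}\exp\Big(\frac{j+1}{3600}\Big)\le5.2.
\]
It follows that
\begin{equation}\label{eq:sum}
\sum_{t<T}P_te_t^2\le26\sum_{t<T}P_tD_t^2.
\end{equation}

Take expectations in \eqref{eq:d1} and apply Lemma~\ref{lem:transfer} with
$w=z^{t+\frac12}$ and $v=v^t$. As $v^t$ and $a^t$ have the same law,
\[
\E\Phi_{t+1}\le\E\Phi_t-\frac{D_t^2}{5\tau}-\frac{\gamma_t\mu}2\E\|a^t-z^*\|^2
+2\gamma_t\cL e_t^2+2\gamma_t\sigma_*e_t.
\]
By \eqref{eq:d2}, the step-size condition and Young's inequality,
\begin{gather*}
\frac{\gamma_t\mu}2\E\|a^t-z^*\|^2
\ge\frac{\gamma_t\mu}6\E\Phi_{t+1}-\frac{D_t^2}{1800\tau},\\
2\gamma_t\cL e_t^2\le\frac{e_t^2}{300\tau},\qquad
2\gamma_t\sigma_*e_t\le\frac{e_t^2}{300\tau}+300\,\tau\gamma_t^2\sigma_*^2.
\end{gather*}
Therefore
\[
\Big(1+\frac{\gamma_t\mu}6\Big)\E\Phi_{t+1}
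\le\E\Phi_t-\Big(\frac15-\frac1{1800}\Big)\frac{D_t^2}\tau
+\frac{e_t^2}{150\tau}+300\,\tau\gamma_t^2\sigma_*^2.
\]
Multiply by $P_t$ and sum over $t<T$. The terms with $D_t$ and $e_t$ have a
nonpositive total, by \eqref{eq:sum} and
$\frac{26}{150}<\frac15-\frac1{1800}$. We are left with
\[
P_T\E\Phi_T\le\Phi_0+300\,\tau\sigma_*^2\sum_{t<T}\gamma_t^2P_t.
\]
This gives \eqref{eq:main}, because $\|a^T-z^*\|^2\le\Phi_T$ and
$\Phi_0\le2\|z^0-z^*\|^2$. For a constant step size,
$\sum_{t<T}P_t/P_T\le6/(\gamma\mu)$.
\end{proof}

\begin{corollary}[Step tuning for Theorem~\ref{th:main}]\label{cor}
Let Assumptions~\ref{as:lip}--\ref{as:mix} hold, with $\|z^0-z^*\|\le R$ and
$0<\epsilon\le R^2/16$. Fix an integer $b\ge1$. Run Algorithm~\ref{alg} with
$b\tau$ in place of $\tau$, using each sample for $b$ consecutive iterations, that
is, for $2b$ oracle calls. With the step sizes given in the proof, its output has
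mean squared error at most $\epsilon$ after
\begin{equation}\label{eq:upper}
\mathcal O\Big(\frac{L/b+\tau\cL}{\mu}\log\frac{R^2}\epsilon
+\frac{\tau\sigma_*^2}{\mu^2\epsilon}\Big)\quad\text{samples}.
\end{equation}
\end{corollary}

\begin{proof}
First let $b=1$. We use a constant and then decreasing schedule, as in \cite{Gor}:
\[
N=\Big\lceil\frac6{\bar\gamma\mu}\Big\rceil,\qquad
\beta_t=\frac2{2N+(t-\lfloor T/2\rfloor)_+},\qquad
\gamma_t=\frac{6\beta_t}\mu\le\bar\gamma.
\]
Then $P_T\ge(1+1/N)^{T/2}\ge2^{T/(2N)}$. Put $A=10800\,\tau\sigma_*^2/\mu^2$. The
second term of \eqref{eq:main} equals $u_T$, where $u_0=0$ and
$u_{t+1}=(u_t+A\beta_t^2)/(1+\beta_t)$. By induction $u_t\le3A\beta_t$, since
$\beta_t\le1$ implies
\[
3A\beta_t\,\frac{1+\beta_t/3}{1+\beta_t}\le\frac{3A\beta_t}{1+\beta_t/2}
\le3A\beta_{t+1}.
\]
Hence $\E\|a^T-z^*\|^2\le2R^2\,2^{-T/(2N)}+12A/T$, which gives \eqref{eq:upper}.

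For general $b$, the sequence $\{\xi^{\lfloor t/b\rfloor}\}_{t\ge0}$ satisfies
\eqref{eq:mix} with $b\tau$ in place of $\tau$, because
$\lfloor t/b\rfloor-\lfloor s/b\rfloor\ge\lfloor(t-s)/b\rfloor$. Apply the bound
just proved and divide the number of iterations by $b$.
\end{proof}

We turn to lower bounds. A \emph{method with $T$ samples and $2b$ calls per sample}
evaluates $F(\cdot,\xi^t)$ at $2b$ adaptively chosen points for each
$t=0,\dots,T-1$, and then outputs a point $\hat z$. It may use arbitrary memory,
computation and randomization. It knows the constants in the assumptions, but not
the operators or the law of the chain.

\begin{theorem}[Lower bound]\label{th:lower}
Let $0<2\mu\le\ell\le L$, $0\le\rho\le\ell$, $\sigma_*\ge0$ and
$0<\epsilon\le R^2/16$, and let $\tau,b\ge1$ be integers. Suppose that a method with
$T$ samples and $2b$ calls per sample achieves $\E\|\hat z-z^*\|^2\le\epsilon$ on
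every problem, in every dimension, that satisfies
Assumptions~\ref{as:lip}--\ref{as:mix} with $\Z=\R^d$ and $\|z^*\|\le R$. Then
\[
T=\Omega\Big(\frac{L/b+\tau\ell}{\mu}\log\frac{R^2}\epsilon
+\frac{\tau\ell\rho}{\mu^2}+\frac{\tau\sigma_*^2}{\mu^2\epsilon}\Big).
\]
The terms containing $\tau$ remain valid if each operator $F(\cdot,\xi^t)$ is
revealed in full.
\end{theorem}

The first three steps of the proof adapt known arguments. Step 1 combines the
bilinear instance (see \cite{ZHZ}) with a reduction to block Krylov methods, as in
\cite{Chewi}. Steps 2 and 3 use a lazy chain, as in \cite{Nag,Bez}. Step 4 hides the
solution among many other roots of each sample.

\begin{proof}
\emph{Step 1: the term with $L$.} Put $N=2bT$ and $n=2N$. Let $S$ be the
skew-symmetric $n\times n$ matrix with $(Sy)_k=y_{k-1}-y_{k+1}$, where
$y_0=y_{n+1}=0$. The matrix $H=\mu I+\frac L4S$ has symmetric part $\mu I$ and norm
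at most $L$. Choose $y$ with $\|y\|=R$ such that $Hy$ is supported on the first
coordinate. For $2\le k\le n$ we have $y_{k-1}=y_{k+1}-\frac{4\mu}Ly_k$, so
\[
\|(y_{k-1},y_k)\|\le(1+4\mu/L)\,\|(y_k,y_{k+1})\|.
\]
Iterate this $N$ times for each of the pairs $(y_1,y_2),\dots,(y_{N-1},y_N)$. We get
$\sum_{k\le N}y_k^2\le e^{8N\mu/L}\sum_{k>N}y_k^2$, and hence
$\sum_{k>N}y_k^2\ge\frac12R^2e^{-8N\mu/L}$.

Let $m=2n(N+1)$, identify $\R^d$ with the $n\times m$ matrices, and fix a unit
vector $f\in\R^m$. Put $\mathcal H(X)=H(X-yf^\top)$. Take the noiseless operator
$F(z)=U\mathcal H(U^{-1}z)$, where $U$ is a Haar-distributed orthogonal map of
$\R^d$. Its root is $z^*=U(yf^\top)$.

Generate $U$ as the method runs, treating $\hat z$ as query number $N+1$. At any
time $U$ is defined on a subspace $W$, initially $\{0\}$, and is conditionally a
uniform isometry from $W^\perp$ onto $(UW)^\perp$. Suppose that query $j$ has a
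nonzero component orthogonal to $UW$. The preimage of its direction is uniform on
the unit sphere of $W^\perp$. Generate it by projecting a fresh standard Gaussian
matrix $\Gamma_j$ onto $W^\perp$ and normalizing. Then extend $U$ to the value of
$\mathcal H$ needed for the answer.

Let $E\subset\R^m$ be the span of the rows of $\Gamma_1,\dots,\Gamma_{N+1}$. It is a
uniformly random subspace of dimension $m/2$. Let $V_j$ be the space of matrices
whose rows $j+1,\dots,n$ lie in $E$. Every $\Gamma_j$ lies in $V_0$, and
$\mathcal H(V_{j-1})\subseteq V_j$. By induction, the preimage of query $j$ lies in
$V_{j-1}$, and $W\subseteq V_j$ once it is answered. So $U^{-1}\hat z\in V_N$, and
averaging over $U$ gives
\[
\epsilon\ge\E\,\mathrm{dist}(f,E)^2\sum_{k>N}y_k^2\ge\tfrac14R^2e^{-16bT\mu/L}.
\]
Thus $T\ge\frac L{32b\mu}\ln\frac{R^2}\epsilon$.

\smallskip
In the remaining steps the chain redraws its state from $\pi$ with probability
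$p=\min\{1,2/\tau\}$ and otherwise stays in place. Assumption~\ref{as:mix} holds,
since $(1-p)^k\le4^{-k/\tau}$. The expected number of draws among $T$ samples is at
most $\bar N=1+2T/\tau$. We reveal the drawing times, the drawn states and their
operators to the method.

\smallskip
\emph{Step 2: the term with $\tau\ell$.} Let $d=1$, $z^*=\pm R$ and
$F(z,\xi)=\ell\xi(z-z^*)$, where $\xi\in\{0,1\}$ and $\pi(1)=\mu/\ell\le1/2$. All
$T$ samples are zero with probability
$(1-\mu/\ell)(1-p\mu/\ell)^{T-1}\ge\frac12e^{-4\mu T/(\tau\ell)}$. On this event the
squared error, averaged over the two signs, is at least $R^2$. Hence
\[
T\ge\frac{\tau\ell}{4\mu}\ln\frac{R^2}{2\epsilon}.
\]
In particular $T\ge\tau$, so $\bar N\le3T/\tau$.

\smallskip
\emph{Step 3: the term with $\sigma_*$.} Let $\sigma_*>0$, $d=1$ and
$F(z,\xi)=\mu z-\sigma_*\xi$, where $\xi\in\{-1,1\}$ has mean $\pm\eta$ and
$\eta=\min\{\mu R/\sigma_*,(6\bar N)^{-1/2}\}$. Then $z^*=\pm\sigma_*\eta/\mu$. The
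Kullback--Leibler divergence between the two laws of one draw is
$\eta\ln\frac{1+\eta}{1-\eta}\le3\eta^2$. For all the data it is at most $1/2$. By
Lemma~\ref{lem:aux}(a),
\[
\epsilon\ge\frac12\min\Big\{R^2,\frac{\sigma_*^2}{6\mu^2\bar N}\Big\}.
\]
Thus $T\ge\tau\sigma_*^2/(36\mu^2\epsilon)$.

\smallskip
\emph{Step 4: the term with $\rho$.} If $\rho<32\mu$, this term is covered by
Step 2. Assume $\rho\ge32\mu$, and rescale so that $R=1$. Put
$k=\lfloor\sqrt{\ell\rho}/(16\mu)\rfloor\ge2$, and let $d$ be a sufficiently large
multiple of $2k$. Let $\mathsf M=\{\pm d^{-1/2}\}^d$, and take the set
$\mathcal C\subset\mathsf M$ from Lemma~\ref{lem:aux}(c). Its points are at
distance at least $1$ from each other. The functions $\chi_v(z)=(1-2\|z-v\|)_+$,
$v\in\mathcal C$, are therefore positive on disjoint balls. Consequently, for any
vectors $c_v$,
\begin{equation}\label{eq:bump}
z\mapsto\sum_v\chi_v(z)c_v\quad\text{is}\quad2\max_v\|c_v\|\text{-Lipschitz}.
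\end{equation}
For $u\in\mathsf M$, let $\mathcal C(u)=\{v\in\mathcal C:\ip uv=1/k\}$ and
\[
F(z,u)=2\mu(z-ku)+\frac\ell2\Big(\ip uz-\frac1k\Big)u
+2\mu\sum_{v\in\mathcal C(u)}\chi_v(z)(ku-v).
\]
This operator depends only on $u$, and it vanishes at every point of
$\mathcal C(u)$. Given $z^*\in\mathcal C$, let $\pi$ be uniform on
$\{u\in\mathsf M:\ip u{z^*}=1/k\}$. Every sample then vanishes at $z^*$, so there is
no noise at the optimum.

We check the other assumptions. By \eqref{eq:bump}, the Lipschitz constant of
$F(\cdot,u)$ is at most $6\mu+\ell/2+4\mu k\le\ell$. For $h=z-z'$ and $s=|\ip uh|$,
\begin{align*}
\ip{F(z,u)-F(z',u)}h&\ge-2\mu\|h\|^2+\frac\ell2s^2-4\mu ks\|h\|\\
&\ge-\Big(2\mu+\frac{8\mu^2k^2}\ell\Big)\|h\|^2\ge-\rho\|h\|^2.
\end{align*}
So Assumptions~\ref{as:lip} and~\ref{as:sym} hold.

Write $u_i=\varsigma_iz_i^*$. Under $\pi$, the signs $\varsigma_i$ are exchangeable
and their sum is $d/k$. Hence $\E u=z^*/k$, and the covariance matrix of the signs
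is $\frac d{d-1}(1-k^{-2})(I-\frac1d\mathbf 1\mathbf 1^\top)\preceq2I$. The mean
operator is
\[
F(z)=\Big(2\mu I+\frac\ell2\E[uu^\top]\Big)(z-z^*)
+\sum_{v\in\mathcal C}\chi_v(z)c_v,\qquad
c_v=2\mu\E\big[\mathbf 1_{\{v\in\mathcal C(u)\}}(ku-v)\big].
\]
Here $c_{z^*}=0$. For $v\ne z^*$, the variable $\ip uv$ has mean at most $1/(2k)$
and variance at most $2/d$. By Chebyshev's inequality,
$\mathbb P(v\in\mathcal C(u))\le8k^2/d$. So $\|c_v\|\le\mu/2$ for large $d$, and
\eqref{eq:bump} shows that $F$ is $\mu$-strongly monotone.

Finally, draw $z^*$ uniformly from $\mathcal C$. By Lemma~\ref{lem:aux}(d), the
divergence of $\pi$ from the uniform law on $\mathsf M$ is at most
$d/k^2+\ln(d+1)\le2d/k^2$. The divergence of all the data from data with uniform
draws is thus at most $2\bar Nd/k^2$. Suppose that $\bar N\le k^2/64$. By
Lemma~\ref{lem:aux}(b), the point of $\mathcal C$ nearest to $\hat z$ differs from
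$z^*$ with probability at least
\[
1-\frac{d/32+\ln2}{d/8}\ge\frac12.
\]
In that case $\|\hat z-z^*\|\ge1/2$, so $\epsilon\ge1/8$, a contradiction. Hence
$3T/\tau\ge\bar N>k^2/64\ge2^{-16}\ell\rho/\mu^2$.

The largest of the four bounds is at least their average, which proves the theorem.
\end{proof}

\section{Discussion}
For monotone samples, with $\ell\ge2\mu$ and $\epsilon\le R^2/16$,
Corollary~\ref{cor} and Theorem~\ref{th:lower} show that the dimension-free minimax
number of samples is
\[
\Theta\Big(\frac{L/b+\tau\ell}\mu\log\frac{R^2}\epsilon
+\frac{\tau\sigma_*^2}{\mu^2\epsilon}\Big).
\]
The same holds whenever $\rho\le\mu$. When $\Delta$ is of order $L$, the first term
improves on \eqref{eq:bez} by a factor of order at least $L/\mu$. For $b=1$, the
mixing time affects this term only once $\tau$ exceeds $L/\ell$. For $b\ge L/\ell$,
the constant $L$ disappears from the number of samples. Rotation thus costs oracle
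calls but no data, although it can make the noise as large as $L\|z-z^*\|$. A
quadratic dependence on $1/\mu$ in the noiseless rate is forced only by
non-monotone samples. At $\rho=\ell=L$, Theorem~\ref{th:lower} shows that
$\tau L^2/\mu^2$ is necessary.

For independent monotone samples the argument is especially short. Apply
Lemma~\ref{lem:transfer} with $v=z^t$ to \eqref{eq:eg}. For $\gamma\le1/(8L)$,
same-sample Extragradient then satisfies
\[
\E\|z^{t+1}-z^*\|^2\le\Big(1-\frac{\gamma\mu}2\Big)\E\|z^t-z^*\|^2
+4\gamma^2\sigma_*^2.
\]
This is the VI counterpart of the bound for stochastic gradient descent in
\cite{NSW}. It replaces the averaged constant of \cite{Gor} by the constant of the
mean operator.

If every sample is $\mu$-strongly monotone, as in \cite{source}, then
\eqref{eq:goal} holds with $\cL=\mu$, because
$\|w\|^2\ge\frac12\|v\|^2-\|w-v\|^2$. The proof of Corollary~\ref{cor} then gives
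$\mathcal O\big((L/\mu+\tau)\log(R^2/\epsilon)+\tau\sigma_*^2/(\mu^2\epsilon)\big)$
for Algorithm~\ref{alg}, with a stochastic term linear in $\tau$ instead of the
quadratic one in \eqref{eq:source}.

The results have several limits. The method needs an upper bound on the mixing
time. Assumption~\ref{as:sym} is imposed on all of $\R^d$, because the auxiliary
points in Lemma~\ref{lem:four} may leave $\Z$. For $\rho\gg\mu$, the upper and lower
bounds differ by a factor of order at most $\log^2(4\lambda)\log(R^2/\epsilon)$, and
we do not know which is sharp. The numerical constants have not been optimized.

\appendix
\part*{Supplementary Material}
\section{Auxiliary Facts}
The following facts are standard; see \cite{Tsy,CT}.

\begin{lemma}\label{lem:aux}
\begin{enumerate}
\item[(a)] (Le Cam and Pinsker.) If $\mathrm{KL}(P_+\|P_-)\le1/2$, then every real
estimator $\hat z$ and every $c\in\R$ satisfy
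\[
\tfrac12\E_{P_+}(\hat z-c)^2+\tfrac12\E_{P_-}(\hat z+c)^2
\ge c^2\big(1-\|P_+-P_-\|_{\mathrm{TV}}\big)\ge c^2/2.
\]
\item[(b)] (Fano.) Let $v$ be uniform on a finite set $\mathcal C$ with at least two
elements, and let the data have law $P_v$. For any reference law $P_0$, every
estimator of $v$ errs with probability at least
$1-\big(\max_v\mathrm{KL}(P_v\|P_0)+\ln2\big)/\ln|\mathcal C|$.
\item[(c)] (Gilbert--Varshamov.) There is a set
$\mathcal C\subset\{\pm d^{-1/2}\}^d$ with $|\mathcal C|\ge e^{d/8}$ and
$\ip v{v'}\le1/2$ for all distinct $v,v'\in\mathcal C$.
\item[(d)] (Method of types.) If $\eta\in[0,1]$ and $d(1+\eta)/2$ is an integer,
then $2^{-d}\binom d{d(1+\eta)/2}\ge e^{-d\eta^2}/(d+1)$.
\end{enumerate}
\end{lemma}

\end{document}
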